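# ON LEARNING A SQUARE-INTEGRABLE LIMIT FUNCTION FROM DEPENDENT INPUTS BY AN INFINITE SYSTEM OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

The method of potential functions [1] learns an unknown function by correcting the coefficients of a linear combination in proportion to the latest error. K. Tanaka [15, Theorems 4.1 and 5.1], building on the work of V. Dupač [7], proved that this rule tracks the least squares coefficients, almost surely and in mean square, even when the inputs are dependent and the function changes with time. He assumes that the number $N$ of basis functions is finite, that the conditional covariance matrices are bounded and uniformly positive definite, and that a variance bound holds. The increments $\Theta^{(n)}$ of the optimal coefficients and the gains $\gamma_n$ must satisfy $\sum\|\Theta^{(n)}\|^2/\gamma_{n+1}<\infty$.

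To recover an arbitrary limit function one needs $N=\infty$, and then uniform positive definiteness is lost. This case has been studied along two lines. For independent, identically distributed inputs, Y. Ying and M. Pontil [16] and, with averaging, A. Dieuleveut and F. Bach [6] treat targets that need not lie in the reproducing kernel space of the system. For other inputs, the results known to us regularize the algorithm or restrict the target. Regularized algorithms are analysed in [14] and [10] for input laws converging at an exponential or a polynomial rate, and in [13] for mixing inputs. The closest works are those of X. Zhang, T. Li, Y. Chen and Q. Long [17] and, with regularization, of Y. Chen, T. Li and X. Zhang [5]. They admit dependent, non-stationary inputs, but the target is fixed and belongs to the reproducing kernel space.

We ask how much dependence and drift the unmodified rule tolerates when the limit is merely square-integrable. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a reference covariance, and let $t_n=\gamma_1+\cdots+\gamma_n$. The answer is governed by the number $\nu_n$ of dyadic intervals between about $1/t_n$ and $\lambda_1$ that contain an eigenvalue. For gains with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ we prove the following.

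(I) Tanaka's theorems extend to $N\le\infty$, with no smoothness of the limit (Theorems 4.1 and 4.2). We keep his variance bound and an upper bound on the conditional covariances relative to the reference. A running average of these covariances must be non-degenerate and lie within relative distance $O(\nu_n^{-1/2})$ of the reference. The optimal functions must lie within $o(\nu_n^{-1/2})$ of their limit, apart from an additional drift of Tanaka's kind.

(II) Both orders are exact (Theorem 5.1). Take a bounded potential function with a complete system of eigenfunctions on a compact space with a non-atomic measure. Assume a non-concentration condition, which holds for instance if the eigenfunctions are uniformly bounded. Let the conditional input densities be within $\delta_n$ of $1$ and the targets within $d_n$ of their limit, where $\delta_n\le1/2$ and $d_n$ are non-increasing. Then the rule is consistent in all such situations **if and only if**

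$$\delta_n^2\nu_n=O(1)\qquad\text{and}\qquad d_n^2\nu_n\to0 .$$

For polynomially decaying eigenvalues and $\gamma_n=n^{-\alpha}$, $1/2<\alpha<1$, the critical order is $(\log n)^{-1/2}$.

(III) Even without the non-concentration condition, there are densities converging uniformly to $1$ for which the rule diverges on a generic continuous target (Theorem 5.2).

To our knowledge these statements are new for $N=\infty$. For $N<\infty$, (I) weakens Tanaka's hypotheses in ways that are by now familiar (compare [4], [8]). The papers [5], [10], [13], [14], [17] measure dependence differently, and we do not claim to contain their results.

Section 2 develops the deterministic estimates, of which Lemma 2 is the central one. Section 3 sets up the model. Convergence is proved in Section 4 and necessity in Section 5.

## § 2. Preliminaries.

Let $H=\mathbb R^N$ if $N<\infty$ and $H=\ell^2$ if $N=\infty$. Fix a diagonal operator $A$ with entries $\lambda_1\ge\lambda_2\ge\cdots>0$, where $\sum\lambda_j<\infty$. The gains are non-random and always satisfy

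$$\gamma_n\ge0,\qquad \gamma_n\to0,\qquad t_n=\gamma_1+\cdots+\gamma_n\to\infty\qquad(t_0=0).\tag{2.1}$$

The letter $K$ denotes constants that may change from line to line.

For $i=0,1,\dots$, call $(2^{-i-1}\lambda_1,2^{-i}\lambda_1]$ the $i$-th *octave*, and call it *occupied* if it contains some $\lambda_j$. Let $\nu(t)$ be the number of occupied octaves with $2^i\le1+\lambda_1t$, and put $\nu_n=\nu(t_n)$. Then

$$1\le\nu(t)\le\min\{N,\ 1+\log_2(1+\lambda_1t)\},\qquad \nu(2t)\le\nu(t)+1,\tag{2.2}$$

and $\nu(t)\to\infty$ exactly when $N=\infty$. For $s\ge0$ put

$$h(s)=\max_j\frac{\lambda_j}{(1+\lambda_js)^2},\qquad w(s)=\frac1{h(s)}.$$

The function $w$ is non-decreasing, and

$$w(0)=1/\lambda_1,\quad w(s)\ge4s,\quad w(2s)\le4w(s),\quad w(s+u)\le(1+\lambda_1u)^2w(s).\tag{2.3}$$

For a non-negative sequence $a=\{a_k\}$ write

$$\Lambda_n(a)=\sum_{k=1}^n\gamma_kh(t_n-t_k)a_k,\qquad\text{and put}\qquad \kappa_n=\sum_{k=1}^n\gamma_k^2\,\nu(t_n-t_k)h(t_n-t_k).$$

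LEMMA 1. (a) $\int_0^th(s)\,ds\le3\nu(t)$.

(b) $\limsup\Lambda_n(a)\le25\limsup\nu_na_n$. *Also,* $\Lambda_n(a)\to0$ *if* $\sum\gamma_na_n<\infty$.

(c) $\kappa_n\to0$ *if* $\sum\gamma_n^2<\infty$ *or if* $\gamma_n\nu_n^2\to0$.

(d) *If* $0\le\bar a_n\le|1-\gamma_n|\bar a_{n-1}+\gamma_na_n$ *and* $a_n=O(\nu_n^{-1/2})$, *then* $\bar a_n=O(\nu_n^{-1/2})$.

PROOF. (a) On an octave $(\ell/2,\ell]$ we have $\lambda(1+\lambda s)^{-2}\le\ell(1+\ell s/2)^{-2}$, and the right side has integral $2$ over $(0,\infty)$. Eigenvalues in octaves not counted by $\nu(t)$ are less than $1/t$. Hence the integral is at most $2\nu(t)+1$.

(b), (c) The functions $h$ and $\nu h$ are bounded and vanish at infinity. This settles the two summable cases by dominated convergence. It also allows us to discard finitely many $k$, so we may suppose $\gamma_k\lambda_1\le1$.

Call $k\le n$ *early* if $t_k\le t_n/2$, and *late* otherwise. For early $k$ we have $h(t_n-t_k)\le1/(2t_n)$. For late $k$ we have $\nu_k\ge\nu_n/2$. By (2.3) and (a),

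$$\sum_k\gamma_kh(t_n-t_k)\le4\int_0^{t_n}h(s)\,ds\le12\nu_n .$$

If $a_k\le\epsilon/\nu_k$, the early and late terms of $\Lambda_n(a)$ therefore contribute at most $\epsilon/4$ and $24\epsilon$.

If $\gamma_k\le\epsilon/\nu_k^2$, the late terms of $\kappa_n$ contribute at most $48\epsilon$. Since $\nu_n/\nu_k\le2+\log_2(t_n/t_k)$ by (2.2), the early terms contribute at most

$$\frac{\epsilon}{2t_n}\int_0^{t_n}\bigl(2+\log_2(t_n/t)\bigr)\,dt\le2\epsilon .$$

(d) The sequence $\bar a_n$ is bounded. For large $n$, iteration over the late indices gives $\bar a_n\le Ke^{-t_n/2}+\max_{k\text{ late}}a_k$. ∎

The next lemma shows that a relative perturbation of size $\rho$ costs only a factor $e^{O(\rho^2)}$ for each occupied octave. Its Lyapunov function is a weighted observability Gramian. That device is standard; the choice of the weight $w$ is what adapts it to the spectrum.

LEMMA 2. *Let* $m<n$ *and* $w_k=w(t_n-t_k)$. *Suppose that, for* $m<k\le n$,

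$$u_{k-1}=(I-\gamma_kA)u_k+\gamma_kr_k,\qquad\|r_k\|\le\rho_k\|Au_k\|,\qquad0\le\rho_k\le10^{-3},\qquad\gamma_k\lambda_1\le1 .$$

*Then, with an absolute constant* $c_0$,

$$\max_{m\le k\le n}\|u_k\|^2+\sum_{k=m+1}^n\gamma_kw_k\|Au_k\|^2\le c_0\|u_n\|^2\exp\Bigl(c_0\sum_{k=m+1}^n\gamma_k\rho_k^2/w_k\Bigr).\tag{2.4}$$

PROOF. Define diagonal operators by $P_m=0$ and $P_k=\gamma_kw_kA^2+(I-\gamma_kA)^2P_{k-1}$. For every eigenvalue $\lambda$ of $A$, (2.3) and the definition of $w$ give

$$w(s+u)\le4w(s)+4w(u)\le4w(s)+4\lambda^{-1}(1+\lambda u)^2 .$$

The entry of $P_k$ belonging to $\lambda$ is thus at most

$$\sum_{l=m+1}^k\gamma_lw_l\lambda^2e^{-2\lambda(t_k-t_l)}\le e^2\int_0^\infty\lambda^2w(t_n-t_k+u)e^{-2\lambda u}\,du\le e^2(2\lambda w_k+5).$$

Put $G_k=I+P_k$. Since $w_{k-1}\le4w_k$ and $\gamma_k\le1/\lambda_1=w_n\le w_k$, we obtain

$$G_n\le60I,\qquad G_{k-1}\le60(I+w_kA),\qquad\gamma_k\|G_{k-1}\|\le120w_k .$$

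Let $V_k=\langle u_k,G_ku_k\rangle\ge\|u_k\|^2$ and $u'=(I-\gamma_kA)u_k$. All the operators are diagonal, so

$$\langle u',G_{k-1}u'\rangle\le V_k-\gamma_kw_k\|Au_k\|^2,\qquad\|G_{k-1}u'\|\le60(\|u_k\|+w_k\|Au_k\|).$$

Expanding $V_{k-1}$ gives

$$V_{k-1}\le V_k-(1-120\rho_k-120\rho_k^2)\gamma_kw_k\|Au_k\|^2+120\gamma_k\rho_k\|u_k\|\|Au_k\| .$$

The bracket is at least $3/4$. The last term is at most $\frac14\gamma_kw_k\|Au_k\|^2+120^2\gamma_k\rho_k^2V_k/w_k$. Hence

$$V_{k-1}+\tfrac12\gamma_kw_k\|Au_k\|^2\le(1+120^2\gamma_k\rho_k^2/w_k)V_k ,$$

and iteration from $k=n$ downwards yields (2.4). ∎

Given self-adjoint operators $S_1,S_2,\dots$ on $H$, put

$$\bar S_0=I,\qquad\bar S_n=(1-\gamma_n)\bar S_{n-1}+\gamma_nS_n,\tag{2.5}$$

$$\Psi_{n,m}=(I-\gamma_nAS_n)\cdots(I-\gamma_{m+1}AS_{m+1}),\qquad\Psi_{n,n}=I .$$

LEMMA 3. *Suppose that* $0\le S_n\le k_1I$ *and* $\|\bar S_n-I\|\le\delta_n$ *for all* $n$, *that* $\sup\delta_n^2\nu_n<\infty$, *and that* $\bar S_n\ge k_0I$ *for* $n\ge n_0$, *where* $k_0>0$. *Then, for* $0\le m\le n$ *and all* $b_k\in H$,

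$$\|\Psi_{n,m}\|\le K,\qquad\|\Psi_{n,m}A^{1/2}\|^2\le\frac K{1+t_n-t_m},\tag{2.6}$$

$$\Bigl\|\sum_{k=1}^n\gamma_k\Psi_{n,k}Ab_k\Bigr\|^2\le K\Lambda_n(\{\|b_k\|^2\}).\tag{2.7}$$

*The constant depends only on* $A$, $\{\gamma_n\}$, $\{\delta_n\}$, $k_0$, $k_1$ *and* $n_0$.

PROOF. Put $L=k_1\lambda_1$. Fix $n$ and a unit vector $z$, and let $z_k=\Psi_{n,k}^*z$, so that $z_{k-1}=(I-\gamma_kS_kA)z_k$. With $w_k=w(t_n-t_k)$, we claim that

$$\max_{0\le k\le n}\|z_k\|^2+\sum_{k=1}^n\gamma_kw_k\|Az_k\|^2\le K.\tag{2.8}$$

On passing from $k$ to $k-1$, each of $\|z_k\|$, $\|Az_k\|$ and $w_k$ grows by at most a bounded factor. It therefore suffices to treat $n>n_1$ and the indices $k>n_1$, where $n_1\ge n_0$ is fixed and large, with $\gamma_{n_1+1}>0$.

*The case $N=\infty$.* Here $\delta_k\to0$. We use a change of variable of the kind customary in averaging arguments (compare [11]). Let $Q_k=\bar S_k-I$ and $u_k=z_k-Q_kAz_k$. By (2.5), $\gamma_k(S_k-I)=Q_k-Q_{k-1}+\gamma_kQ_{k-1}$. Substitution gives

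$$u_{k-1}=(I-\gamma_kA)u_k+\gamma_kr_k,\qquad r_k=(Q_{k-1}AS_k-Q_{k-1}-AQ_k)Az_k .$$

Once $\lambda_1\delta_k\le1/2$, we have $\|z_k\|\le2\|u_k\|$ and $\|Az_k\|\le2\|Au_k\|$; also $\|u_n\|\le3/2$. So for large $n_1$, Lemma 2 applies with $m=n_1$ and $\rho_k=2(1+L)\delta_{k-1}+2\lambda_1\delta_k$. By (2.2), $\rho_k^2\nu_k$ is bounded. Lemma 1(b) then bounds the exponent in (2.4) uniformly in $n$, which proves (2.8).

*The case $N<\infty$.* Put $A_k=A^{1/2}S_kA^{1/2}$, $\bar A_k=A^{1/2}\bar S_kA^{1/2}$ and $u_k=A^{1/2}z_k$. Let $a_k=\langle u_k,A_ku_k\rangle$ and $F_k=\langle u_k,\bar A_ku_k\rangle$. Then $u_{k-1}=(I-\gamma_kA_k)u_k$ and $\|A_ku_k\|^2\le La_k$. For large $k$ it follows that $\|u_{k-1}\|^2\le\|u_k\|^2-\gamma_ka_k$ and, by (2.5),

$$\begin{aligned}F_k-F_{k-1}&\le\gamma_k\bigl(a_k-k_0\lambda_N\|u_k\|^2+K\sqrt{a_k}\,\|u_k\|\bigr)\\&\le\gamma_k\bigl(Ka_k-\tfrac12k_0\lambda_N\|u_k\|^2\bigr).\end{aligned}$$

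For a large constant $K'$, the quantity $V_k=K'\|u_k\|^2-F_k$ is comparable with $\|u_k\|^2$ and satisfies $V_{k-1}\le(1-c\gamma_k)V_k$ with some $c>0$. Thus $\|z_k\|^2\le Ke^{-c(t_n-t_k)}$. Since $w$ grows at most quadratically, (2.8) follows.

In both cases, (2.8) contains the first bound in (2.6). It gives (2.7) when Schwarz's inequality is applied to $\sum\gamma_k\langle b_k,Az_k\rangle$.

Finally, all but finitely many of the operators $I-\gamma_kA^{1/2}S_kA^{1/2}$ are contractions. For $m\le k\le n$ we therefore have

$$\|A^{1/2}z_m\|^2\le K\|A^{1/2}z_k\|^2\le K\|z_k\|\|Az_k\|\le K\|Az_k\| .$$

By (2.8), $\|A^{1/2}z_m\|^4\sum_{m<k\le n}\gamma_kw_k\le K$. By (2.3), the sum is at least $(t_n-t_m)^2/K$. Together with $\|z_m\|\le K$, this gives the second bound in (2.6). ∎

We also quote the theorem of H. Robbins and D. Siegmund [12].

LEMMA 4. *Let* $Z_n,a_n,b_n$ *be non-negative and* $\mathcal F_n$*-measurable, with* $E[Z_{n+1}\mid\mathcal F_n]\le(1+a_n)Z_n+b_n$. *If* $\sum(a_n+b_n)<\infty$ *almost surely, then* $Z_n$ *has a finite limit almost surely.*

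## § 3. The formulation of the problem.

Let $\{\mathcal F_n\}_{n\ge0}$ be a filtration. At time $n$ we observe an input $x^n\in X$ and a real output $y^n$, which may contain noise. Both are $\mathcal F_n$-measurable. Given measurable maps $\varphi^{(n)}:X\to H$, the algorithm of [15] is

$$C^{(0)}=0,\qquad C^{(n)}=C^{(n-1)}+\gamma_nY^{(n)},\qquad Y^{(n)}=\bigl(y^n-\langle C^{(n-1)},\varphi^{(n)}(x^n)\rangle\bigr)\varphi^{(n)}(x^n).\tag{3.1}$$

We suppose that the following conditional expectations exist:

$$A^{(n)}_{ij}=E[\varphi_i^{(n)}(x^n)\varphi_j^{(n)}(x^n)\mid\mathcal F_{n-1}],\qquad B_j^{(n)}=E[y^n\varphi_j^{(n)}(x^n)\mid\mathcal F_{n-1}].$$

The operator $A$ of Section 2 serves as a reference covariance, and the observer need not know it. Let $H_A$ be the space of sequences with $\|c\|_A^2=\sum\lambda_jc_j^2<\infty$. It contains $H$ as a dense subspace, and $A^{1/2}$ maps it isometrically onto $H$.

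We shall assume $A^{(n)}\le k_1A$ as quadratic forms. Then

$$A^{(n)}=A^{1/2}S_nA^{1/2},\qquad0\le S_n\le k_1I,\tag{3.2}$$

and this formula defines $A^{(n)}$ on $H_A$. We suppose that the normal equation $A^{(n)}C=B^{(n)}$ has an $\mathcal F_{n-1}$-measurable solution $C_*^{(n)}\in H_A$, and put

$$U^{(n)}=C^{(n)}-C_*^{(n)},\qquad\Theta^{(n)}=C_*^{(n)}-C_*^{(n+1)},$$

$$\zeta_n=Y^{(n)}-A^{(n)}(C_*^{(n)}-C^{(n-1)}),\qquad\sigma_n^2=E[\|\zeta_n\|^2\mid\mathcal F_{n-1}].$$

Thus $\zeta_n$ has conditional mean zero, and $\sigma_n^2$ is the conditional variance of $Y^{(n)}$. The problem is to decide when $\|U^{(n)}\|_A\to0$. The principal case is the following.

**Model (P).** Let $X$ be a compact metric space with a non-atomic Borel probability measure $\mu$. Let $\{\psi_j\}$ be an orthonormal basis of $L^2(\mu)$ such that

$$R=\sup_x\sum_j\lambda_j\psi_j(x)^2<\infty ,$$

and take $\varphi_j^{(n)}=\sqrt{\lambda_j}\,\psi_j$. Given $\mathcal F_{n-1}$, the input $x^n$ has a density $p_n\le k_1$ with respect to $\mu$. The output is $y^n=f^{(n)}(x^n)+\varepsilon^n$, where $f^{(n)}\in L^2(\mu)$ is non-random and

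$$E[\varepsilon^n\mid\mathcal F_{n-1},x^n]=0,\qquad E[(\varepsilon^n)^2\mid\mathcal F_{n-1},x^n]\le K_0 .$$

In this model $\hat f_n=\sum_jC_j^{(n)}\sqrt{\lambda_j}\,\psi_j$ obeys the rule of potential functions,

$$\hat f_n=\hat f_{n-1}+\gamma_n\bigl(y^n-\hat f_{n-1}(x^n)\bigr)\Phi(x^n,\cdot),\qquad\Phi(x,x')=\sum_j\lambda_j\psi_j(x)\psi_j(x').$$

By Mercer's theorem, if $\mu$ has full support, $\Phi$ may be any continuous positive definite kernel whose integral operator is injective.

Identify $H$ with $L^2(\mu)$ through $\{\psi_j\}$. Then $S_n$ is multiplication by $p_n$. Its average $\bar S_n$ is multiplication by $\bar p_n$, where $\bar p_0=1$ and $\bar p_n=(1-\gamma_n)\bar p_{n-1}+\gamma_np_n$. We take $A^{1/2}C_*^{(n)}=f^{(n)}$. With $\|\cdot\|$ the norm of $L^2(\mu)$,

$$\|U^{(n)}\|_A=\|\hat f_n-f^{(n)}\|,\qquad\sigma_n^2\le R\bigl(k_1\|\hat f_{n-1}-f^{(n)}\|^2+K_0\bigr).\tag{3.3}$$

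## § 4. The convergence to an unknown limit function.

THEOREM 4.1. *Let* $N\le\infty$, *let the gains satisfy* (2.1) *and* $\sum\gamma_n^2<\infty$, *and assume that the following hold almost surely.*

(i) $A^{(n)}\le k_1A$ *for all* $n$.

(ii) *The averages* (2.5) *of the operators in* (3.2) *satisfy* $\bar S_n\ge k_0I$ *for* $n\ge n_0$, *with* $k_0>0$, *and*

$$\|\bar S_n-I\|\le\delta_n,\qquad\sup_n\delta_n^2\nu_n<\infty.\tag{4.1}$$

(iii) $\sigma_1^2\le K_3$, *and* $\sigma_{n+1}^2\le K_1\|U^{(n)}\|_A^2+K_2\|\Theta^{(n)}\|_A^2+K_3$ *for* $n\ge1$.

(iv) *There are* $C_*,D_n\in H_A$ *and* $\eta_n\in H$ *such that*

$$C_*^{(n)}=C_*+D_n+\sum_{k=1}^n\gamma_kA^{1/2}\eta_k,\qquad\|D_n\|_A\le d_n,\qquad\|\eta_n\|\le d_n+d_n',\tag{4.2}$$

$$d_n^2\nu_n\to0,\qquad\sum\gamma_nd_n'^{\,2}<\infty.\tag{4.3}$$

*Here* $k_1,K_1,K_2,K_3$ *are constants, while* $k_0,n_0,\delta_n,d_n,d_n'$ *and* $C_*$ *may be random. Then*

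$$P\bigl[\lim_{n\to\infty}\|U^{(n)}\|_A=0\bigr]=1 .$$

PROOF. *Step 1.* Define $W_0=0$ and

$$W_n=(I-\gamma_nA^{(n)})W_{n-1}+\gamma_n\zeta_n.\tag{4.4}$$

Put $e_0=-A^{1/2}C_*$ and $e_n=A^{1/2}(U^{(n)}+D_n-W_n)$. Subtracting (4.4) from (3.1) and using (4.2), we find

$$e_n=(I-\gamma_nAS_n)e_{n-1}+\gamma_nAb_n,\qquad b_n=S_nA^{1/2}D_n-(I-\gamma_nS_nA)\eta_n.\tag{4.5}$$

Hence $e_n=\Psi_{n,0}e_0+\sum_{k\le n}\gamma_k\Psi_{n,k}Ab_k$, with $\|b_k\|\le K(d_k+d_k')$. Apply Lemma 3 on each sample path. For every $c\in H$ we get

$$\|U^{(n)}-W_n\|_A^2\le K\Bigl\{\|C_*-c\|_A^2+\frac{\|c\|^2}{1+t_n}+d_n^2+\Lambda_n(d^2+d'^{\,2})\Bigr\},\tag{4.6}$$

where $K$ may depend on the path but not on $c$ or $n$. By Lemma 1(b) and the density of $H$ in $H_A$, the left side tends to zero. Moreover,

$$\|\Theta^{(n)}\|_A\le d_n+d_{n+1}+\lambda_1\gamma_{n+1}\|\eta_{n+1}\|\to0 .$$

*Step 2.* We prove that $\|W_n\|_A\to0$. We use only (i)–(iii) and the almost sure boundedness of $\|U^{(n)}-W_n\|_A$ and $\|\Theta^{(n)}\|_A$. With $L=k_1\lambda_1$,

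$$E[\|W_{n+1}\|^2\mid\mathcal F_n]\le(1+L^2\gamma_{n+1}^2)\|W_n\|^2+\gamma_{n+1}^2\sigma_{n+1}^2,\tag{4.7}$$

$$\sigma_{n+1}^2\le2K_1\|W_n\|_A^2+2K_1\|U^{(n)}-W_n\|_A^2+K_2\|\Theta^{(n)}\|_A^2+K_3.\tag{4.8}$$

Since $\|W_n\|_A^2\le\lambda_1\|W_n\|^2$, Lemma 4 shows that $\|W_n\|$ is almost surely bounded. By (4.8), so is $\sigma_n$.

Fix $v>0$ and $m$. Let $W_n^m$, $n\ge m$, solve (4.4) with $W_m^m=0$ and with $\zeta_n1_{\{\sigma_n^2\le v\}}$ in place of $\zeta_n$. Put $\pi_n=\prod_{k>n}(1+L^2\gamma_k^2)$. As in (4.7),

$$\pi_n\|W_n^m\|^2+\pi_0v\sum_{k>n}\gamma_k^2\qquad(n\ge m)$$

is a non-negative supermartingale. On the event $\Omega_v=\{\sup\sigma_n^2\le v\}$ we have

$$A^{1/2}W_n=\Psi_{n,m}A^{1/2}W_m+A^{1/2}W_n^m ,$$

and the first term on the right tends to zero by (2.6). The maximal inequality for supermartingales now gives

$$P\bigl[\Omega_v,\ \limsup\|W_n\|_A^2>\lambda_1\epsilon\bigr]\le\pi_0v\,\epsilon^{-1}\sum_{k>m}\gamma_k^2 .$$

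Let $m\to\infty$, then $\epsilon\to0$, and then $v\to\infty$. ∎

The next theorem bounds the mean square error. It also admits gains that are not square-summable.

THEOREM 4.2. *Assume* (2.1) *and* (i)–(iv), *with* $k_0,n_0,\delta_n,d_n,d_n'$ *and* $C_*$ *non-random. Suppose that* $\sum\gamma_n^2<\infty$ *or that* $\gamma_n\nu_n^2\to0$. *Then*

$$E\|U^{(n)}\|_A^2\le K\Bigl\{\inf_{c\in H}\Bigl(\|C_*-c\|_A^2+\frac{\|c\|^2}{1+t_n}\Bigr)+d_n^2+\Lambda_n(d^2+d'^{\,2})+\kappa_n\Bigr\}\longrightarrow0 .$$

PROOF. Step 1 above did not use square-summability, and its constants are now non-random. By (4.6) and Lemma 1, it suffices to show that $E\|W_n\|_A^2\le K\kappa_n$.

Put $v_n=\max_{k\le n}E\sigma_k^2$, which is finite by induction from (4.7) and (4.8). Let

$$T_{n,k}=\prod_{k<i\le n}(I-\gamma_iA),\qquad\xi_n=\sum_{k=1}^n\gamma_kT_{n,k}A^{1/2}\zeta_k.\tag{4.9}$$

We have $\|T_{n,k}A^{1/2}\|^2\le K\max_j\lambda_je^{-2\lambda_j(t_n-t_k)}\le Kh(t_n-t_k)$. The terms of $\xi_n$ are orthogonal, so

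$$E\|\xi_n\|^2\le Kv_n\sum_{l\le n}\gamma_l^2h(t_n-t_l)\le Kv_n\kappa_n .$$

The difference $A^{1/2}W_n-\xi_n$ starts at zero and satisfies the recursion in (4.5) with $b_n=(I-S_n)\xi_{n-1}$. By (2.7),

$$E\|A^{1/2}W_n-\xi_n\|^2\le Kv_n\sum_{l<n}\gamma_l^2\sum_{l<k\le n}\gamma_kh(t_n-t_k)h(t_{k-1}-t_l).$$

Put $s=t_n-t_l$. By (2.3) and Lemma 1(a), the inner sum is at most

$$K\int_0^sh(s-u)h(u)\,du\le Kh(s/2)\int_0^sh(u)\,du\le K\nu(s)h(s).$$

Thus $E\|W_n\|_A^2\le Kv_n\kappa_n$. By (4.8) and Lemma 1(c), $E\sigma_{n+1}^2\le K+v_n/2$ for large $n$. Hence $v_n$ is bounded. ∎

REMARK. Theorems 4.1 and 5.1 of [15] are contained in the case $N<\infty$, $A=I$, where $\nu_n=1$. Tanaka's bounds $k_0I\le A^{(n)}\le NM\,I$ give (i) and (ii), the latter with $k_0/2$ and a constant $\delta_n$. His variance and noise conditions, taken from the first step on, give (iii). His drift condition is $\|\Theta^{(n)}\|^2\le\gamma_{n+1}M_n$ with $\sum M_n<\infty$. It gives (iv) with

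$$C_*=C_*^{(1)},\qquad D_n=0,\qquad\eta_1=0,\qquad\eta_{n+1}=-\Theta^{(n)}/\gamma_{n+1}\qquad(0/0=0).$$

Moments of order below two converge by Jensen's inequality.

COROLLARY. *In Model* (P), *let* $\sum\gamma_n^2<\infty$, $f\in L^2(\mu)$ *and* $\|f^{(n)}-f\|=o(\nu_n^{-1/2})$. *If* $\|\bar p_n-1\|_\infty=O(\nu_n^{-1/2})$ *almost surely, then* $\|\hat f_n-f\|\to0$ *almost surely. If* $\|p_n-1\|_\infty\le K\nu_n^{-1/2}$ *with a non-random* $K$, *the convergence holds both almost surely and in mean square.*

PROOF. Condition (iii) follows from (3.3), and (iv) holds with $\eta_n=0$. Since $\nu_n\to\infty$, the lower bound in (ii) follows from (4.1). For the last assertion use Lemma 1(d). ∎

EXAMPLE 4.1. The inputs need not become independent. In Model (P), let $X\subset\mathbb R^q$ be the support of $\mu$, and let $\gamma_n=n^{-\alpha}$ with $1/2<\alpha\le1$. Suppose $p_n=p(\cdot\mid x^{n-1})$, where $x^0$ is fixed. Assume that the transition density $p$ leaves $\mu$ invariant, satisfies $0<k_0\le p\le k_1$, and is Hölder continuous in its first argument, uniformly in the second.

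Then $\bar p_n(x)-1=\sum_kc_{nk}(p(x\mid x^{k-1})-1)$, with $0\le c_{nk}\le\gamma_n$ and $\sum_kc_{nk}\le1$. Doeblin's estimate gives

$$\bigl|E[p(x\mid x^k)\mid\mathcal F_i]-1\bigr|\le K(1-k_0)^{k-i}\qquad(i\le k).$$

So $\bar p_n(x)-1$ has mean $O(\gamma_n)$, and the increments of its Doob martingale have non-random bounds whose squares sum to $O(\gamma_n)$. By Azuma's inequality, $P[|\bar p_n(x)-1|>n^{-1/8}]\le2e^{-cn^{1/4}}$ for large $n$. A net of polynomial size and the Borel–Cantelli lemma give $\|\bar p_n-1\|_\infty=O(n^{-1/8})$ almost surely.

Consequently $\|\hat f_n-f\|\to0$ almost surely for every $f\in L^2(\mu)$, provided $\|f^{(n)}-f\|=o((\log n)^{-1/2})$.

## § 5. The necessity of the conditions.

Throughout this section we work in Model (P), with $\mu$, $\{\psi_j\}$, $\{\lambda_j\}$ and the gains fixed, and with $\sum\gamma_n^2<\infty$. The non-concentration condition of Section 1 is the following.

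**(S)** There is $\beta\in(0,1]$ such that, for each occupied octave, the span of the $\psi_j$ with $\lambda_j$ in that octave contains a function $u$ with $\|u\|=1$ and $\int|u|\,d\mu\ge\beta$.

If $|\psi_j|\le B$ for all $j$, then (S) holds with $\beta=1/B$.

We first show that errors made on well separated time scales accumulate. This mechanism is known. It underlies the failure of maximal regularity in the supremum norm (J.-B. Baillon [2]), and it is dual to the square-root-logarithmic length of gradient paths studied by C. Gupta, S. Balakrishnan and A. Ramdas [9]. For related instabilities of parabolic equations with time-dependent coefficients, see [3].

Let $0<\beta\le1$ and $\theta=\beta/24$. A $\beta$-*ladder* of length $J$ and height $s_J$ consists of numbers $1/\lambda_1\le s_0<\cdots<s_J$ and unit vectors $u_1,\dots,u_J$, where $u_i$ lies in the span of those $\psi_j$ for which

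$$1/(\theta s_i)\le\lambda_j\le\theta/s_{i-1}.\tag{5.1}$$

These bands are disjoint, so the $u_i$ are orthonormal. They are non-empty, so $s_{i-1}/s_i\le\theta^2\le1/2$.

LEMMA 5. (a) *Given a* $\beta$*-ladder, let* $\|g_i\|\le1$ *and* $\langle g_i,u_i\rangle\ge\beta$. *Suppose that* $\gamma_k\lambda_1\le1$ *for* $k>m$ *and that* $t_n-t_m\ge s_J$. *Then there are* $b_k\in\{0,g_1,\dots,g_J\}$ *such that, with* $T_{n,k}$ *as in* (4.9),

$$\Bigl\|\sum_{k=m+1}^n\gamma_kT_{n,k}Ab_k\Bigr\|\ge\frac\beta2\sqrt J .$$

(b) *Choose one unit vector in the span belonging to each occupied octave. There is* $c_\beta>0$ *such that, for all large* $t$, *some of these vectors form a* $\beta$*-ladder of height at most* $t$ *and length at least* $c_\beta\nu(t)$.

PROOF. (a) Let $l_i\ge m$ be the largest index with $t_n-t_{l_i}\ge s_i$. Then $t_n-t_{l_i}\le2s_i$. The entry of $T_i=T_{n,l_i}$ belonging to $\lambda$ lies in $[0,1]$ and between $1-2\lambda s_i$ and $1/(\lambda s_i)$. With $z=\sum_ru_r$, (5.1) gives

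$$\Bigl\|T_iz-\sum_{r>i}u_r\Bigr\|\le\sum_{1\le r\le i}\frac{\theta s_r}{s_i}+\sum_{r>i}\frac{2\theta s_i}{s_{r-1}}\le6\theta .$$

Hence $\|(T_{i-1}-T_i)z-u_i\|\le\beta/2$. Take $b_k=g_i$ for $l_i<k\le l_{i-1}$, and $b_k=0$ otherwise. Since $\gamma_kT_{n,k}A=T_{n,k}-T_{n,k-1}$,

$$\Bigl\langle\sum_k\gamma_kT_{n,k}Ab_k,\ z\Bigr\rangle=\sum_{i=1}^J\langle g_i,(T_{i-1}-T_i)z\rangle\ge J\beta/2 .$$

It remains to divide by $\|z\|=\sqrt J$.

(b) Fix an integer $q$ with $2^{q-1}\ge1/\theta$, and let $\lambda_1t\ge1$. From the octaves counted by $\nu(t)$, remove those with $i<q$ or $2^{i+q}>\lambda_1t$. At most $2q+1$ are removed. Keep every $2q$-th of the rest, and call their indices $i_1<\cdots<i_J$. Then (5.1) holds with $s_0=1/\lambda_1$ and $s_r=2^{i_r+q}/\lambda_1$. Since $\nu(t)\to\infty$, we may take $c_\beta=1/(4q)$. ∎

The next lemma shows that a small change of the input density can turn a fixed, rapidly oscillating target into such a sequence of errors.

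LEMMA 6. *Let bounded probability densities* $p_1,\dots,p_m$ *be given. Let* $0<\delta\le1/2$, *and let* $b_{m+1},\dots,b_n$ *be measurable functions with values in* $\{-1,0,1\}$. *Then there are probability densities* $p_{m+1},\dots,p_n$ *with* $|p_k-1|\le\delta$, *and a continuous* $f$ *with* $|f|\le1$, *such that*

$$\|\Psi_{n,0}f\|\ge\delta\Bigl\|\sum_{k=m+1}^n\gamma_kT_{n,k}Ab_k\Bigr\| .$$

PROOF. The $b_k$ generate a finite partition of $X$. Since $\mu$ is non-atomic, repeated halving of its cells gives an orthonormal sequence of functions $r_l$ with values $\pm1$, each having integral zero on every cell. For any $g\in L^2(\mu)$ we have $r_lg\to0$ weakly. As $A$ is compact, $\|A(r_lg)\|\to0$.

For $m<k\le n$ put $p_k=1-\delta b_kr_l$, which is a probability density. Write $\Psi_{k,0}r_l=r_l+v_k^l$. Then $v_0^l=0$ and

$$v_k^l=v_{k-1}^l-\gamma_kA(p_kr_l)-\gamma_kA(p_kv_{k-1}^l).$$

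By induction, $v_k^l\to0$ as $l\to\infty$ for $k\le m$. For $k>m$, since $r_l^2=1$, the recursion reads

$$v_k^l=(I-\gamma_kA)v_{k-1}^l+\delta\gamma_kAb_k-\gamma_kAr_l+\delta\gamma_kA(r_lb_kv_{k-1}^l).$$

If $v_{k-1}^l$ converges in norm, the last two terms tend to zero. By induction, $v_n^l\to v=\delta\sum_k\gamma_kT_{n,k}Ab_k$. Consequently $\|\Psi_{n,0}r_l\|^2\to1+\|v\|^2$.

Fix $l$, and with it the densities, so that $\|\Psi_{n,0}r_l\|>\|v\|$. Then approximate $r_l$ in $L^2(\mu)$ by a continuous function bounded by $1$. ∎

THEOREM 5.1. *Assume* (S). *Let* $\delta_n\in[0,1/2]$ *and* $d_n\ge0$ *be non-increasing sequences of numbers. The following are equivalent.*

(a) $\sup\delta_n^2\nu_n<\infty$ *and* $d_n^2\nu_n\to0$.

(b) *For every* $f\in L^2(\mu)$, *and for all inputs, targets and noises in Model* (P) *satisfying*

$$\|p_n-1\|_\infty\le\delta_n,\qquad\|f^{(n)}-f\|\le d_n,\tag{5.2}$$

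*we have* $\|\hat f_n-f\|\to0$ *almost surely and in mean square.*

(c) *We have* $\|\hat f_n-f\|\to0$ *in probability whenever* (5.2) *holds,* $f$ *is continuous, the inputs are independent and there is no noise.*

PROOF. The Corollary shows that (a) implies (b), and (b) clearly implies (c). We show that (c) fails if either half of (a) fails. Both constructions proceed by blocks $m<k\le n$. They start from an $m$ beyond which $\gamma_k\lambda_1\le1$, with $p_k=1$ and $f^{(k)}=f$ up to that time.

*Suppose that $\delta_n^2\nu_n$ is unbounded.* Let $p_1,\dots,p_m$ have been chosen, and take $n$ large, with $t_n\ge2t_m$. By Lemma 5(b) and (2.2), the functions in (S) supply a $\beta$-ladder of height at most $t_n/2$ and length $J\ge c_\beta\nu_n/2$. Apply Lemma 5(a) with $g_i=\operatorname{sign}u_i$, and then Lemma 6 with $\delta=\delta_n$. The new densities satisfy (5.2), because $\delta_k$ is non-increasing, and

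$$\|\Psi_{n,0}\|_{C(X)\to L^2(\mu)}\ge\tfrac12\beta\delta_n\sqrt J .$$

The right side can be made arbitrarily large by the choice of $n$. Repeating the step, we obtain one non-random sequence $\{p_n\}$ for which these operator norms are unbounded. By the Banach–Steinhaus theorem, $\sup_n\|\Psi_{n,0}f\|=\infty$ for all $f$ in a dense $G_\delta$ subset of $C(X)$.

Take such an $f$, independent inputs with densities $p_n$, the targets $f^{(n)}=f$, and no noise. By (4.4) and (4.5),

$$\hat f_n-f=e_n+A^{1/2}W_n,\qquad e_n=-\Psi_{n,0}f .$$

By (3.3) and (4.7), $E\|W_n\|^2\le(1+K\gamma_n^2)E\|W_{n-1}\|^2+K\gamma_n^2\|e_{n-1}\|^2$. Therefore

$$E\|W_n\|^2\le K\sum_{k\le n}\gamma_k^2\|e_{k-1}\|^2=o\Bigl(\max_{k\le n}\|e_k\|^2\Bigr),$$

the last step by dominated convergence. Along the indices at which $\|e_n\|$ reaches a new maximum, $\|\hat f_n-f\|$ thus tends to infinity in probability. So (c) fails, and moreover $\limsup\|\hat f_n-f\|=\infty$ almost surely.

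*Suppose that $\limsup d_n^2\nu_n>0$.* Replacing $d_n$ by $\min(d_n,\nu_n^{-1/2})$, we may assume $d_n^2\nu_n\le1$. Choose $a>0$ with $d_n^2\nu_n\ge a$ for infinitely many $n$. Take $f=0$, independent inputs with law $\mu$, and no noise. Then

$$\hat f_n=e_n+A^{1/2}W_n,\qquad e_n=\sum_{k\le n}\gamma_kT_{n,k}Af^{(k)} .$$

Let $f^{(1)},\dots,f^{(m)}$ have been chosen. Take $n$ large, with $t_n\ge2t_m$ and $d_n^2\nu_n\ge a$. Apply Lemma 5 with $\beta=1$ and $g_i=u_i$ to a ladder of height at most $t_n/2$ and length $J\ge c_1\nu_n/2$. Put $f^{(k)}=\pm d_nb_k$ for $m<k\le n$, with one sign for the whole block. Then (5.2) holds, and

$$e_n=T_{n,m}e_m\pm d_n\sum_{k=m+1}^n\gamma_kT_{n,k}Ab_k .$$

For one of the two signs, $\|e_n\|\ge\frac12d_n\sqrt J\ge\sqrt{c_1a/8}$. Repeating the step, we obtain this bound along a non-random subsequence.

The whole sequence $e_n$ is bounded, by (2.7) and Lemma 1(b). Step 2 of the proof of Theorem 4.1 therefore gives $\|W_n\|_A\to0$ almost surely. Hence $\|\hat f_n\|$ does not tend to zero in probability. ∎

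THEOREM 5.2. *For every system in Model* (P), *whether or not* (S) *holds, there are non-random densities* $p_n\ge1/2$ *with* $\|p_n-1\|_\infty\to0$ *that have the following property. For independent inputs with these densities, and for every fixed target* $f$ *in a dense* $G_\delta$ *subset of* $C(X)$, *observed without noise,*

$$P\bigl[\limsup_{n\to\infty}\|\hat f_n-f\|=\infty\bigr]=1 .$$

PROOF. We construct $\frac12$-ladders of arbitrary length, starting from $s_0=1/\lambda_1$. Suppose $s_{i-1}$ has been chosen. Only finitely many $\lambda_j$ exceed $\theta/s_{i-1}$. From an orthonormal sequence of functions with values $\pm1$, select a member $g_i$ whose projection on the corresponding $\psi_j$ has norm less than $1/2$.

Since $\{\psi_j\}$ is complete, we can take $s_i$ so large that the projection of $g_i$ on the band (5.1) has norm at least $1/2$. Let $u_i$ be this projection, normalized. Then $\langle g_i,u_i\rangle\ge1/2$.

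Now repeat the first construction in the proof of Theorem 5.1. In the $r$-th block use $\delta=1/(r+1)$ and a ladder of length $(r+1)^4$, and make the block long enough for Lemma 5(a). At its end the operator norm is at least $(r+1)/4$. The rest of the argument is unchanged. ∎

EXAMPLE 5.1. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\{\psi_j\}$ be the cosine basis. Then $R<\infty$ and (S) hold for every summable sequence $\lambda_1\ge\lambda_2\ge\cdots>0$. Thus, for every infinite spectrum, $\nu_n^{-1/2}$ is the exact critical order in (5.2). The densities may attain this order, whereas the drift must be of smaller order.

If $\inf_j\lambda_{j+1}/\lambda_j>0$, as for polynomial or geometric decay, the occupied octaves have bounded gaps and $\nu(t)\asymp\log t$. If $\lambda_j=e^{-j^2}$, then $\nu(t)\asymp\sqrt{\log t}$. The critical orders are accordingly as follows.

| Eigenvalues | $\gamma_n=n^{-\alpha}$, $\frac12<\alpha<1$ | $\gamma_n=1/n$ |
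|---|---|---|
| $\inf_j\lambda_{j+1}/\lambda_j>0$ | $(\log n)^{-1/2}$ | $(\log\log n)^{-1/2}$ |
| $\lambda_j=e^{-j^2}$ | $(\log n)^{-1/4}$ | $(\log\log n)^{-1/4}$ |

For comparison, Example 4.1 of [15] treats a finite system with $\gamma_n=1/n$ and assumes that the conditional densities converge at a rate $O(n^{-1-\epsilon})$.
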